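# Exact Tail Exponents in Decentralized Stochastic Optimization over Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exponential rate at which the failure probability of decentralized stochastic gradient descent (**DSGD**) decays when communication links fail at random. High-probability (HP) analyses only bound this rate from one side, and do so on reliable networks. Even for centralized **SGD** with strongly convex costs, matching bounds in general dimension are, to our knowledge, limited to quadratics. We prove a full large deviation principle for the last iterate of **DSGD**, with heterogeneous strongly convex losses, state-dependent sampling noise and i.i.d. doubly stochastic weights. The rate function is the value of a control problem that charges for splitting the network and for biasing the gradients. Near the optimum, the rate function of every agent *equals* that of centralized mini-batch **SGD**, however unreliable the links are. Gradient tracking behaves differently. On a noiseless problem with condition number $\kappa$, any positive probability of link failure gives it a tail of order $\exp(-T^{\Theta(1/\kappa)})$ after $T$ steps. The analysis builds on an approach developed by Armacki, Cai and Sayed for static networks, which controls the consensus gap pathwise before taking moment-generating functions.

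## 1 Introduction

In decentralized learning, $n$ agents with private data exchange models over a network in order to solve

$$\min_{\theta\in\mathbb R^d}\Big\{f(\theta)=\frac1n\sum_{i\in[n]}f_i(\theta)\Big\},\qquad f_i(\theta)=\mathbb E[\ell_i(\theta;\xi_i)].$$

The reliability of a single run is measured by the probability that the model $x_i^T$ of agent $i$ is still far from the solution $\theta^\star$ after $T$ steps. An HP bound of order $\log(1/\delta)/T$ shows that this probability decays exponentially in $T$. It does not identify the *tail exponent* $E_i(\epsilon)$ in

$$\mathbb P\big(\|x_i^T-\theta^\star\|\ge\epsilon\big)=\exp\big(-T E_i(\epsilon)+o(T)\big).\tag{1}$$

On a random network, the exponent reflects a competition between two rare events. Both a long run of misleading samples and a long outage have exponentially small probability. During an outage, each group of agents drifts toward its own minimizer and averages less noise. We show that the exponent exists and determine it.

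### 1.1 Literature Review

Table 1 lists the closest results.

**Table 1.** Tail guarantees with step-size of order $1/t$. LDP stands for large deviation principle.

| Work | Method | Costs | Network | Result |
|---|---|---|---|---|
| [3] | SGD | quadratic | centralized | LDP |
| [3] | SGD | strongly convex | centralized | upper bound |
| [2] | DSGD | strongly convex | static | HP bound |
| [1] | GT-DSGD | Polyak-Łojasiewicz | static | HP bound |
| [4] | DSGD | mean estimation | random | bounds, LDP on special networks |
| Theorem 1 | SGD, DSGD | strongly convex | random | LDP |
| Theorem 3 | GT-DSGD | a quadratic instance | random | tail $\exp(-T^{\Theta(1/\kappa)})$ |

**Centralized Results.** HP bounds for strongly convex **SGD** appear in, e.g., [8], and large deviations of scalar recursions in [9]. Bajović, Jakovetić and Kar [3] pose the problem of finding the rate function of **SGD**. They solve it for quadratics, and give a one-sided bound with a remainder term for general costs. Sample-path large deviations of stochastic approximation, restarted at a late time from a given point, are studied in [10, 11]. Their action functionals are the model for the gradient part of our rate function. Non-convex costs are considered in [12, 13].

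**Decentralized Optimization Results.** Mean-squared error rates of **DSGD** over random networks are given in [14, 15]. HP guarantees with linear speed-up hold on static networks, both for **DSGD** [2] and for its gradient tracking variant **GT-DSGD** [1]. Gradient tracking [16, 17] has also been analyzed on time-varying networks that mix within bounded windows [17, 18]. Neither setting allows long outages.

**Decentralized Inference Results.** Large deviations of distributed detection and social learning are studied on static networks in [7] and on random networks in [4, 5]. The probability of a prolonged disconnection is computed in [6]. These inference recursions correspond to the loss $\frac12\|\theta-\xi\|^2$, and their analyses write the iterate as an explicit weighted sum of observations. Our subject is the nonlinear recursion, which has no such representation.

### 1.2 Contributions

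1. We prove a joint LDP for the models of all agents running **DSGD** and identify its rate function (Theorem 1). For $n=1$, this settles the problem of [3] for all smooth strongly convex costs with i.i.d. additive noise, and for sampling from strongly convex losses, under Assumption 3.

2. We show that, for non-degenerate noise, each agent has exactly the centralized rate function near $\theta^\star$ (Theorem 2). Linear speed-up therefore holds in the exponent, without losing a constant.

3. We show that the exponential tails of **GT-DSGD** do not survive link failures (Theorem 3), even with two agents and no gradient noise.

**Technical Challenges and Novelty.** The idea we take from [1] has three steps. One regards the network average as centralized **SGD**, bounds the accumulated consensus gap by a deterministic inequality, and only then takes a moment-generating function (MGF). On a random network the global consensus gap need not be small on the events that matter. We therefore apply the idea to the *clusters* that are connected during a short block of steps. The accumulated gap within clusters is bounded on every sample path. Replacing each block by exact averaging would still create errors that add up. Carathéodory's theorem lets us concentrate the gradient steps on a few blocks, which removes this accumulation (Lemma 3). The remaining MGF factorizes over blocks and gives the exact exponent.

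**Paper Organization.** Sections 2 and 3 describe the problem and the methods. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $J=\frac1n\mathbf 1\mathbf 1^\top$. An $n\times n$ matrix $W$ acts on $\mathbb R^{nd}$ as $W\otimes I_d$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. A sequence $X_T$ satisfies the LDP with a lower semicontinuous rate function $\mathcal I$ if

$$\limsup_T\tfrac1T\log\mathbb P(X_T\in C)\le-\inf_C\mathcal I,\qquad \liminf_T\tfrac1T\log\mathbb P(X_T\in O)\ge-\inf_O\mathcal I$$

for all closed $C$ and open $O$. The rate function is *good* if its sublevel sets are compact.

## 2 Problem Setup

At step $t$ the agents draw samples $\xi^t=(\xi_1^t,\dots,\xi_n^t)$ and communicate through a weight matrix $W_t$.

**Assumption 1.** The matrices $W_t$ are i.i.d. and doubly stochastic, with positive diagonals. The graph of $\mathbb E[W_1]$ is connected.

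This covers static networks, randomized gossip and correlated link failures. Positive weights need not be bounded away from zero.

**Assumption 2.** The vectors $\xi^t$ are i.i.d. and independent of the matrices. Every loss $\ell_i(\cdot;\xi_i)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Examples are additive noise, $\ell_i(\theta;z)=f_i(\theta)+\langle z,\theta\rangle$, and mini-batches for ridge-regularized logistic regression with bounded features. The data may be heterogeneous and dependent across agents.

We translate coordinates so that $\theta^\star=0$. For $x\in\mathbb R^{nd}$, let $g_t(x)=(\nabla\ell_i(x_i;\xi_i^t))_{i\in[n]}$ and $\nabla F(x)=(\nabla f_i(x_i))_{i\in[n]}$. Then $J\nabla F(0)=0$.

**Assumption 3.** For every $\lambda>0$, we have $\mathbb E\exp(\lambda\|g_1(0)\|)<\infty$.

This holds whenever the stochastic gradients at the optimum are sub-Gaussian.

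## 3 The Methods

Both methods start from a deterministic $x^0$ and use the step-size

$$\alpha_t=\frac a{t+t_0},\qquad a\ge\frac1\mu,\qquad t_0\ge aL-1.\tag{2}$$

The **DSGD** update is

$$x^t=W_t\big(x^{t-1}-\alpha_tg_t(x^{t-1})\big).\tag{3}$$

For $W_t\equiv J$, it is centralized **SGD** with one sample from each agent per step.

The **GT-DSGD** method of [1], run on the random network, sets $y^0=g^0=0$ and $g^t=g_t(x^{t-1})$, and iterates

$$y^t=W_t(y^{t-1}+g^t-g^{t-1}),\qquad x^t=W_t(x^{t-1}-\alpha_ty^t).\tag{4}$$

## 4 Main Results

Subsection 4.1 defines the rate function. Subsections 4.2 and 4.3 treat **DSGD**, and Subsection 4.4 treats **GT-DSGD**.

### 4.1 Preliminaries

**The price of an outage.** Let $\pi(W)$ be the partition of $[n]$ into the components of the graph with edges $\{i,j\}$ such that $W_{ij}+W_{ji}>0$. Write $\pi'\preceq\pi$ if $\pi'$ refines $\pi$. The *join* of several partitions is the finest partition that they all refine. Let $J_\pi$ be the orthogonal projection that averages within each part of $\pi$. Let $\pi_\circ$ be the partition with one part, so that $J_{\pi_\circ}=J$.

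Let $\mathcal P$ consist of the joins of one or more partitions that $\pi(W_1)$ takes with positive probability, and set

$$\omega(\pi)=-\log\mathbb P\big(\pi(W_1)\preceq\pi\big),\qquad\pi\in\mathcal P.$$

Let $\mathcal S$ be the closure of the set of finite products of matrices from the support of $W_1$, including the identity.

**Lemma 1.** *Let $U,V$ be doubly stochastic with positive diagonals, and let Assumption 1 hold.*

1. *If $\pi(U)\preceq\pi$, then $UJ_\pi=J_\pi U=J_\pi$. Moreover, $\|U-J_{\pi(U)}\|<1$.*
2. *The partition $\pi(UV)$ is the join of $\pi(U)$ and $\pi(V)$.*
3. *For $\pi\in\mathcal P$, we have $J_\pi\in\mathcal S$ and $\omega(\pi)<\infty$. The partition $\pi_\circ$ lies in $\mathcal P$ and is the only zero of $\omega$.*

**The price of biased gradients.** We treat the whole vector field $g_t$ as one random element. Let $\mathbb B$ be the separable Banach space of continuous maps $u:\mathbb R^{nd}\to\mathbb R^{nd}$ for which $u(x)/(1+\|x\|)^2$ vanishes at infinity, with norm

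$$\|u\|_{\mathbb B}=\sup_x\frac{\|u(x)\|}{(1+\|x\|)^2}.$$

Each $g_t$ lies in the closed convex set $\mathcal K\subset\mathbb B$ of $L$-Lipschitz fields with $\langle u(x)-u(x'),x-x'\rangle\ge\mu\|x-x'\|^2$. Define

$$\Lambda^*(u)=\sup_{\phi\in\mathbb B^*}\big\{\phi(u)-\log\mathbb Ee^{\phi(g_1)}\big\}.$$

For example, under additive $\mathcal N(0,\sigma^2I)$ noise, $\Lambda^*(\nabla F+v)=\|v\|^2/(2\sigma^2)$ for constant vectors $v$, and $\Lambda^*$ is infinite elsewhere.

**Definition 1.** A *jump* $M\in\mathcal S$ maps $x$ to $Mx$. A *phase* $(\pi,u,h)$, where $\pi\in\mathcal P$, $\Lambda^*(u)<\infty$ and $h>0$, maps $x$ to $z(h)$, where

$$z(0)=J_\pi x,\qquad\dot z=-aJ_\pi u(z).$$

A *plan* is a finite sequence of jumps and phases. Its *endpoint* is the result of applying them in order to $0$. Place the phases consecutively on $[-S,0]$, where $S$ is their total duration, and let $(\pi_\tau,u_\tau)$ describe the phase at time $\tau$. The *cost* of the plan is

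$$\int_{-S}^0e^\tau\big(\omega(\pi_\tau)+\Lambda^*(u_\tau)\big)\,d\tau.$$

Finally, let

$$\mathcal I(x)=\lim_{r\downarrow0}\ \inf\{\text{cost of a plan with endpoint within }r\text{ of }x\}.\tag{5}$$

Time $\tau$ corresponds to step $Te^\tau$. During a phase, each cluster runs centralized gradient flow with biased gradients. A jump takes a bounded number of steps, so it is free on the exponential scale.

### 4.2 The Rate Function of DSGD

Assumptions 1–3 are in force in this subsection and the next. A *block* is a set of $\ell$ consecutive steps. For block $j$, let $U_j$ be the product of its matrices, with later ones on the left. Let $\pi_j=\pi(U_j)$ and $J_j=J_{\pi_j}$, and let $\tilde g_j$ be the average of its fields $g_t$. We first bound the MGF of the price of one block.

**Lemma 2.** *Fix $\varepsilon,K>0$, and let $\chi_j=\min\{K,\ \min_{\|u-\tilde g_j\|_{\mathbb B}\le\varepsilon}\Lambda^*(u)\}$. For all large $\ell$,*

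$$\mathbb E\exp\big(\ell(\omega(\pi_j)+\chi_j)\big)\le e^{\varepsilon\ell}.$$

The next lemma is deterministic and converts a trajectory into a plan. Fix $S,R,K,\gamma>0$ and $\ell\in\mathbb N$, and let $T_0=\lfloor e^{-S}T\rfloor$. Split the steps $T_0+1,\dots,T$ into blocks, the last of which may be incomplete. Put $h_j=\sum_{t\in j}(t+t_0)^{-1}$.

**Lemma 3.** *Let $\hat x^t$ follow (3) from $\hat x^{T_0}=0$, with $g_t$ replaced by fields $\hat g_t\in\mathcal K$. Suppose that $\|\hat g_t(0)\|\le\mu R$ and $\|\hat x^t\|\le R$ throughout. Let $\mathcal G$ be a set of complete blocks. Suppose that each $j\in\mathcal G$ satisfies $\|U_j-J_j\|^2\le1-\gamma$ and is assigned a field $u_j$ with $\Lambda^*(u_j)\le K$. Define*

$$c_j=\omega(\pi_j)+\Lambda^*(u_j),\qquad r_j=\sup_{\|z\|\le R}\Big\|\sum_{t\in j}\alpha_t\hat g_t(z)-ah_ju_j(z)\Big\|,\qquad\beta=\sum_{j\notin\mathcal G}h_j.$$

*Then there is a plan whose endpoint $y$ and cost satisfy*

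$$\|y-\hat x^T\|\le\sum_{j\in\mathcal G}r_j+a(\mu+L)R\beta+o(1),\qquad\text{cost}\le e^{\beta+o(1)}\frac\ell T\sum_{j\in\mathcal G}c_j.$$

*The terms $o(1)$ vanish as $T\to\infty$, uniformly over the trajectory, $\mathcal G$ and the fields $u_j$.*

Together with a matching lower bound, these lemmas give the main result.

**Theorem 1.** *Under Assumptions 1–3 and (2), the **DSGD** iterates $x^T$ satisfy the LDP with the good rate function (5), which vanishes only at $0$.*

**Remark 1.** By the contraction principle, agent $i$ has the rate function $\mathcal I_i(\theta)=\min\{\mathcal I(x):x_i=\theta\}$. Hence (1) holds with

$$E_i(\epsilon)=\min_{\|\theta\|\ge\epsilon}\mathcal I_i(\theta)\in(0,\infty]$$

at every continuity point of this monotone function, that is, for all but countably many $\epsilon>0$.

**Remark 2.** The bound in [3] linearizes the gradient at the optimum and pays a remainder term. Formula (5) keeps the nonlinear dynamics and is exact at every distance from the optimum. Both papers cover i.i.d. additive sub-Gaussian noise. Their classes of state-dependent noise are different: [3] needs a uniform sub-Gaussian bound, whereas we need strongly convex sample losses.

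### 4.3 Linear Speed-up

Call a plan *centralized* if it has no jumps and uses only $\pi_\circ$. Let $\mathcal I_{\rm cen}(\theta)$ be the rate function of centralized **SGD**. By Theorem 1 with $W_t\equiv J$, it is given by (5) at $\mathbf 1\otimes\theta$, with only centralized plans allowed.

**Lemma 4.** *There is a constant $C_0$ with the following property. For every plan with endpoint $y$ and cost $c$, some centralized plan has cost $c'\le c$ and an endpoint $y'$ with $\|y-y'\|\le C_0(c-c')$.*

Thus the price of moving the models through outages is at least linear in the distance. The price of a small move through noise is quadratic, which leads to the next result.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\frac1n\sum_i\nabla\ell_i(0;\xi_i^1)$ has a non-singular covariance matrix. Then there is $c_0>0$ such that, for every agent $i$,*

$$\min\{\mathcal I_{\rm cen},c_0\}\le\mathcal I_i\le\mathcal I_{\rm cen}.$$

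*Moreover, $\mathcal I_i=\mathcal I_{\rm cen}$ near $0$, and $E_i(\epsilon)$ equals the centralized exponent for all small $\epsilon$.*

**Remark 3.** Equality can fail far from the optimum. The phase $(\pi,\nabla F,h)$ costs at most $\omega(\pi)$. As $h\to\infty$, it moves each cluster $A\in\pi$ to the minimizer $\theta_A$ of $\sum_{j\in A}f_j$. Hence $\mathcal I_i(\theta_A)\le\omega(\pi)$ for $i\in A$, at every noise level. Under additive Gaussian noise and $\theta_A\ne0$, the value $\mathcal I_{\rm cen}(\theta_A)$ is a positive multiple of $\sigma^{-2}$, so it is larger for small $\sigma$.

### 4.4 Gradient Tracking

Consider two agents whose link fails independently at each step. Thus $W_t=I$ with probability $q\in(0,1)$, and $W_t=J$ otherwise. They have exact gradients of $f_i(\theta)=\frac12\theta^\top H_i\theta$, where

$$H_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad H_2=\begin{pmatrix}\kappa-1&-1\\-1&2\end{pmatrix},\qquad x_1^0=x_2^0=\begin{pmatrix}1\\0\end{pmatrix}.$$

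For $\kappa\ge3$, Assumptions 1–3 hold with $\mu=1$ and $L=\kappa$.

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $q\in(0,1)$, $\epsilon>0$ and step-sizes (2), the **GT-DSGD** iterates on this problem satisfy*

$$\exp\big(-T^{70/\kappa}\big)\le\mathbb P\big(\|x^T\|\ge\epsilon\big)\le\exp\big(-T^{1/(5\kappa)}\big)$$

*for all large $T$.*

**Remark 4.** On static networks, [1] proves a bound of order $\log(1/\delta)/T$ with a step-size that does not depend on $\delta$. Under link failures, Theorem 3 rules out even $\log^p(1/\delta)/T$ for such step-sizes, whenever $p<\kappa/70$. On the same problem, **DSGD** satisfies $\|x^T\|=O(1/T)$ on every sample path, by (7) below.

**Remark 5.** During an outage the tracker applies an outdated correction, and the model overshoots. A cheap sequence of early outages amplifies the error, which is then forgotten slowly. Early amplification is also the source of the Weibull tails found in [19] for stochastic approximation with multiplicative noise. Here it is created by the bias correction itself.

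## 5 Conclusion

We determined the tail exponent of **DSGD** with strongly convex losses over i.i.d. random networks and showed that it equals the centralized exponent at high accuracy. We also showed that link failures can destroy the exponential tails of gradient tracking. The results are asymptotic, and the rate function is in general a variational formula. Non-convex losses and weights that are only row-stochastic are not covered.

## References

[1] A. Armacki, H. Cai, A. H. Sayed. High-probability convergence in decentralized stochastic optimization with gradient tracking. arXiv:2605.00281, 2026.

[2] A. Armacki, A. H. Sayed. High-probability convergence guarantees of decentralized SGD. Preprint, 2025.

[3] D. Bajović, D. Jakovetić, S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. *AISTATS*, 2023.

[4] D. Bajović. Inaccuracy rates for distributed inference over random networks with applications to social learning. arXiv:2208.05236, 2022.

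[5] D. Bajović, D. Jakovetić, J. M. F. Moura, J. Xavier, B. Sinopoli. Large deviations performance of consensus+innovations distributed detection with non-Gaussian observations. *IEEE Trans. Signal Process.*, 2012.

[6] D. Bajović, J. Xavier, J. M. F. Moura, B. Sinopoli. Consensus and products of random stochastic matrices: exact rate for convergence in probability. *IEEE Trans. Signal Process.*, 2013.

[7] A. Lalitha, T. Javidi, A. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory*, 2018.

[8] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[9] M. Woodroofe. Normal approximation and large deviations for the Robbins–Monro process. *Z. Wahrsch. Verw. Gebiete*, 1972.

[10] P. Dupuis, H. J. Kushner. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence. *SIAM J. Control Optim.*, 1989.

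[11] H. Hult, A. Lindhe, P. Nyquist, G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. Preprint, 2025.

[12] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

[13] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

[14] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar. Convergence rates for distributed stochastic optimization over random networks. *IEEE CDC*, 2018.

[15] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[16] P. Di Lorenzo, G. Scutari. NEXT: in-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

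[17] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[18] S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis. arXiv:2608.16271, 2026.

[19] Z. Chen, S. T. Maguluri, M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.*, 2025.

[20] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Autom. Control*, 2009.

[21] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, III. *Comm. Pure Appl. Math.*, 1976.

[22] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

# Appendix

## A Introduction

Appendix B recalls standard facts, and Appendix C proves the technical lemmas. Appendices D, E and F prove Theorems 1, 2 and 3. We discard the null event on which some $W_t\notin\mathcal S$ or $\pi(W_t)\notin\mathcal P$.

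## B Useful Results

**Proposition 1** (Cramér's theorem [21]). *Let $X_t$ be i.i.d. in a separable Banach space, with $\mathbb Ee^{\lambda\|X_1\|}<\infty$ for all $\lambda$. Their empirical means satisfy the LDP with a good convex rate function, equal to the Legendre transform of the log-MGF. It vanishes only at $\mathbb EX_1$.*

This applies to $g_t$, since $\|g_t\|_{\mathbb B}\le\|g_t(0)\|+L$. The lower bound on the open complement of $\mathcal K$ shows that $\Lambda^*(u)<\infty$ implies $u\in\mathcal K$. By goodness, $\Lambda^*$ has a positive infimum on every sphere around $\nabla F$. Convexity then gives, for every $s>0$, a constant $C_s$ such that

$$\|u-\nabla F\|_{\mathbb B}\le s+C_s\Lambda^*(u).\tag{6}$$

**Proposition 2** ([22, Lemma 1.2.18]). *Suppose that an exponentially tight sequence satisfies the LDP upper bound on compact sets and the lower bound on open sets. Then it satisfies the LDP, and the rate function is good.*

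**Proposition 3** (Carathéodory). *Any non-negative combination of vectors in $\mathbb R^k$ equals a non-negative combination of at most $k$ of them.*

Every jump and every phase is a non-expansive map. For jumps, this holds because doubly stochastic matrices have norm one. For phases, two solutions $z,z'$ lie in the range of $J_\pi$, so

$$\tfrac{d}{d\tau}\|z-z'\|^2=-2a\langle z-z',u(z)-u(z')\rangle\le-2a\mu\|z-z'\|^2.$$

## C Technical Results

*Proof of Lemma 1.* If $\pi(U)\preceq\pi$, then $U$ is block diagonal along $\pi$, with doubly stochastic blocks. This gives $UJ_\pi=J_\pi U=J_\pi$. The standard dissipation identity (see, e.g., [20]) reads

$$\|v\|^2-\|Uv\|^2=\tfrac12\sum_{i,j,k}U_{ij}U_{ik}(v_j-v_k)^2.$$

The terms with $k=i$ show that it vanishes only if $v=J_{\pi(U)}v$. Since $U-J_{\pi(U)}=U(I-J_{\pi(U)})$, the first claim follows.

For the second claim, $UV$ is block diagonal along the join, and $(UV)_{ij}\ge\max\{U_{ij}V_{jj},U_{ii}V_{ij}\}$.

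For the third, every $\pi\in\mathcal P$ therefore equals $\pi(U)$ for some $U\in\mathcal S$ with positive diagonal. Then $U^k\to J_\pi$, so $J_\pi\in\mathcal S$. Finiteness of $\omega$ follows from the definition of $\mathcal P$. By connectivity, the join of all partitions of positive probability is $\pi_\circ$, which proves the last statement. ∎

*Proof of Lemma 2.* By Lemma 1, $\mathbb P(\pi_j=\pi)\le e^{-\ell\omega(\pi)}$. Hence $\mathbb Ee^{\ell\omega(\pi_j)}\le|\mathcal P|$.

If $\chi_j>s\ge0$, then $\tilde g_j$ lies in the closed set of fields at distance at least $\varepsilon$ from $\{\Lambda^*\le s\}$. Proposition 1 gives $\mathbb P(\chi_j>s)\le e^{-\ell s+o(\ell)}$. Summing over the finitely many multiples $s$ of $\varepsilon/2$ in $[0,K]$, we get

$$\mathbb Ee^{\ell\chi_j}\le1+\sum_se^{\ell(s+\varepsilon/2)}\mathbb P(\chi_j>s)\le e^{\varepsilon\ell/2+o(\ell)}.$$

The claim follows because $\pi_j$ and $\chi_j$ are independent. ∎

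The next lemma removes the early steps and the large gradients. Put $G_t=\|g_t(0)\|$. Given $S,D>0$, define

$$\hat g_t=g_t-(1-D/G_t)_+\,g_t(0),\qquad R=D/\mu.$$

Then $\hat g_t\in\mathcal K$ and $\|\hat g_t(0)\|\le D$, and $g_t-\hat g_t$ is a constant vector of norm $(G_t-D)_+$. Let $\hat x^t$ follow (3) with these fields, starting from $0$ at step $T_0=\lfloor e^{-S}T\rfloor$. Note that $\alpha_t\le ae^S/T$ for $t>T_0$.

**Lemma 5.** *The sequence $x^T$ is exponentially tight, and $\|\hat x^t\|\le R$ always. For all $\eta,c>0$ and all large $S$, there is $D$ such that the event*

$$\mathcal E_T=\Big\{t_0\|x^0\|+a\sum_{t\le T_0}G_t\le\eta T,\quad ae^S\sum_{t\le T}(G_t-D)_+\le\eta T\Big\}$$

*has probability at least $1-e^{-cT}$ for large $T$. On $\mathcal E_T$, we have $\|x^T-\hat x^T\|\le2\eta$.*

*Proof.* Since $\alpha_t\le1/L$, the map $x\mapsto x-\alpha_tg_t(x)$ is $(1-\alpha_t\mu)$-Lipschitz. Thus $\|\hat x^t\|\le(1-\alpha_t\mu)\|\hat x^{t-1}\|+\alpha_tD$, which gives $\|\hat x^t\|\le R$.

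Since $a\mu\ge1$, we have $(t+t_0)(1-\alpha_t\mu)\le t-1+t_0$. Telescoping yields

$$(t+t_0)\|x^t\|\le t_0\|x^0\|+a\sum_{s\le t}G_s.\tag{7}$$

Exponential tightness follows from Assumption 3 and Markov's inequality. In the same way,

$$(T+t_0)\|x^T-\hat x^T\|\le(T_0+t_0)\|x^{T_0}\|+a\sum_{t\le T}(G_t-D)_+,$$

which is at most $2\eta T$ on $\mathcal E_T$.

Finally, let $\lambda=(c+2)/\eta$. Take any $S$ with $e^{-S}\log\mathbb Ee^{\lambda aG_1}\le1$. By dominated convergence, there is $D$ with $\log\mathbb E\exp(\lambda ae^S(G_1-D)_+)\le1$. By Markov's inequality, each condition in $\mathcal E_T$ then fails with probability $O(e^{-(c+1)T})$. ∎

## D Proofs for the Rate Function

*Proof of Lemma 3.* Put $\delta=T^{-1/8}$. Group the blocks into *windows* of $\lceil T^{7/8}\rceil$ consecutive blocks, the last window possibly shorter. There are $O(1/\delta)$ windows, and the step-sizes in each sum to $O(\delta)$. All implicit constants depend only on the problem and on $S,R,K,\gamma,\ell$. On the ball of radius $R$, the fields $\hat g_t$ are bounded by $(\mu+L)R$.

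Fix a window. Number its blocks $1,\dots,m$, and let $x$ and $x'$ be the values of $\hat x$ at its start and end. Define

$$B_j=U_{j-1}\cdots U_1,\qquad A_j=U_m\cdots U_{j+1},\qquad\Phi=U_m\cdots U_1.$$

*Step 1: the accumulated consensus gap.* By Lemma 1, $U_j-J_j=(I-J_j)U_j=U_j(I-J_j)$. For $j\in\mathcal G$, orthogonality gives

$$\|B_{j+1}\|_F^2\le\|B_j\|_F^2-\gamma\|(I-J_j)B_j\|_F^2,\qquad\|A_{j-1}\|_F^2\le\|A_j\|_F^2-\gamma\|A_j(I-J_j)\|_F^2.$$

For the other blocks, these hold with $\gamma=0$. Summing, we obtain

$$\sum_{j\in\mathcal G\cap[m]}\Big(\|(I-J_j)B_j\|_F^2+\|A_j(I-J_j)\|_F^2\Big)\le\frac{2n}\gamma.\tag{8}$$

Let $\mathcal Q$ be the set of blocks in this sum for which both norms are at most $\delta^2$. By (8), only $O(\delta^{-4})$ blocks of $\mathcal G\cap[m]$ lie outside $\mathcal Q$. Their step-sizes sum to $O(\delta^{-4}/T)=O(\delta^2)$.

*Step 2: the trajectory.* For a step $t$ in block $j$, write $U_j=V_tV_t'$, where $V_t'$ is the product of the matrices of the block that precede $W_t$. Unrolling (3) gives

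$$x'=\Phi x-\sum_j\sum_{t\in j}\alpha_tA_jV_t\,\hat g_t(\hat x^{t-1}),\qquad\hat x^{t-1}=V_t'B_jx+O(\delta).$$

For $j\in\mathcal Q$, Lemma 1 gives

$$A_jV_t-A_j=A_j(I-J_j)(V_t-I)=O(\delta^2),\qquad V_t'B_j-B_j=(V_t'-I)(I-J_j)B_j=O(\delta^2).$$

Put $v_j=A_ju_j(B_jx)$. Since $\|B_jx\|\le R$ and the fields are Lipschitz,

$$\Big\|x'-\Phi x+a\sum_{j\in\mathcal Q}h_jv_j\Big\|\le\sum_{j\in\mathcal Q}r_j+a(\mu+L)R\sum_{j\in[m]\setminus\mathcal G}h_j+O(\delta^2).\tag{9}$$

*Step 3: the plan.* By Proposition 3, there are numbers $h_j'\ge0$, $j\in\mathcal Q$, at most $nd+2$ of them non-zero, with

$$\sum_{j\in\mathcal Q}h_j'\,(v_j,c_j,1)=\sum_{j\in\mathcal Q}h_j\,(v_j,c_j,1).\tag{10}$$

Call $j$ *selected* if $h_j'>0$. Go through the blocks in order. Use the phase $(\pi_j,u_j,h_j')$ for a selected block and the jump $U_j$ for any other block. Apply these maps to $y_1=x$, and call the successive states $y_2,\dots,y_{m+1}$.

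The values $u_j(0)$ are bounded because $\{\Lambda^*\le K\}$ is compact, and the total duration is $O(\delta)$. Hence all states and velocities are $O(1)$. A jump does not increase $\|y_j-B_jx\|$. A phase increases it by at most $\|(J_j-U_j)B_jx\|+O(\delta)=O(\delta)$. There are boundedly many phases, so $y_j=B_jx+O(\delta)$. The state during a selected phase is then also $B_jx+O(\delta)$.

For selected $j$, both $A_j(J_j-U_j)$ and $A_jJ_j-A_j$ are $O(\delta^2)$. It follows that

$$A_j(y_{j+1}-U_jy_j)=-ah_j'v_j+O(\delta^2).$$

Summing and using (10), we get

$$y_{m+1}=\Phi x+\sum_{j\text{ selected}}A_j(y_{j+1}-U_jy_j)=\Phi x-a\sum_{j\in\mathcal Q}h_jv_j+O(\delta^2).$$

Thus $\|y_{m+1}-x'\|$ satisfies the bound in (9). Concatenate the maps of all windows into one plan. They are non-expansive, so the errors of the windows add. The terms $O(\delta^2)$ sum to $O(\delta)$, which proves the bound on the endpoint.

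*Step 4: the cost.* Let $t'$ be the last step of a window. By (10) and Step 1, the later windows have total duration at least

$$\sum_{t'<t\le T}\frac1{t+t_0}-\beta-O(\delta)=\log(T/t')-\beta-o(1).$$

Hence $e^\tau\le e^{\beta+o(1)}t'/T$ during the phases of this window. Also, $h_j\le(1+o(1))\ell/t'$ for its blocks. By (10), the window costs at most $e^{\beta+o(1)}(\ell/T)\sum_{j\in\mathcal Q}c_j$. Summing over windows completes the proof. ∎

*Proof of Theorem 1.* The function $\mathcal I$ is lower semicontinuous by construction.

*Upper bound.* Fix $c>0$ and $\eta\in(0,1)$, and take $S,D$ from Lemma 5. Choose $\varepsilon>0$ so small that

$$3\varepsilon e^S\le\eta/2,\qquad a\varepsilon e^S\big((1+R)^2+3(\mu+L)R\big)\le\eta/2.$$

Set $K=c/\varepsilon$ and take $\ell$ from Lemma 2. The complete blocks are independent. By Markov's inequality, their prices satisfy

$$\ell\sum_j\big(\omega(\pi_j)+\chi_j\big)\le cT\tag{11}$$

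except with probability $e^{-(c-\varepsilon)T}$.

Call a complete block *weak* if $\|U_j-J_j\|^2>1-\gamma$. By Lemma 1, the probability $p_\gamma$ of this tends to zero as $\gamma\downarrow0$. More than $\varepsilon T/\ell$ blocks are weak with probability at most $2^{T/\ell}p_\gamma^{\varepsilon T/\ell}$. Fix $\gamma$ so that this is at most $e^{-cT}$.

Suppose now that $\mathcal E_T$ and (11) hold and that at most $\varepsilon T/\ell$ blocks are weak. Let $\mathcal G$ consist of the complete blocks that are not weak and have $\chi_j<K$. For these, let $u_j$ attain the minimum defining $\chi_j$. The other blocks contain at most $\varepsilon T+cT/K+\ell\le3\varepsilon T$ steps, so $\beta\le3\varepsilon e^S$.

Put $\bar\alpha_j=ah_j/\ell\le ae^S/T$. For $j\in\mathcal G$,

$$\sum_{t\in j}\alpha_t\hat g_t-ah_ju_j=\sum_{t\in j}(\alpha_t-\bar\alpha_j)\hat g_t+\bar\alpha_j\sum_{t\in j}(\hat g_t-g_t)+ah_j(\tilde g_j-u_j).$$

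On the ball of radius $R$, the first term is $O(T^{-2})$. The second terms have total norm at most $\eta$, by $\mathcal E_T$. The third terms have total norm at most $a\varepsilon e^S(1+R)^2$.

Lemmas 3 and 5 now give the following for large $T$. With probability at least $1-3e^{-(c-\eta)T}$, the point $x^T$ is within $4\eta$ of the endpoint of a plan of cost at most $e^\eta c$.

If $\mathcal I(x)>c$ and $\eta$ is small, no such plan ends within $5\eta$ of $x$. Then $\mathbb P(\|x^T-x\|\le\eta)\le3e^{-(c-\eta)T}$ for large $T$. A finite cover gives the upper bound on compact sets.

*Lower bound.* Fix a plan with endpoint $y$ and cost $c$, and let $\eta>0$. Apply Lemma 5 with $c+1$ in place of $c$, and with $S$ larger than the duration of the plan. We make three changes that preserve the endpoint and the cost.

1. Prepend a phase $(\pi_\circ,\nabla F,\cdot)$, so that the duration equals $S$.
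2. Subdivide the phases into $O(1/\delta)$ phases of duration at most $\delta$, where $\delta>0$ is small and fixed.
3. Insert the jump $J_\pi$ before and after each phase with partition $\pi$.

Implicit constants below do not depend on $\delta$, and $T$ is large given $\delta$.

Assign the steps $\lfloor Te^\tau\rfloor<t\le\lfloor Te^{\tau+h}\rfloor$ to the phase on $[\tau,\tau+h]$. For every jump $M$, the definition of $\mathcal S$ gives a $k$ with $\mathbb P(\|W_k\cdots W_1-M\|<\delta^2)>0$. Reserve $k$ steps for that jump at the boundary of an adjacent phase. Each phase keeps $m=T(e^{\tau+h}-e^\tau)+o(T)$ steps.

Let $\mathcal F_T$ be the event that the following hold.

- The product on the steps of each jump is within $\delta^2$ of that jump.
- On the steps kept by each phase $(\pi,u,h)$, we have $\pi(W_t)\preceq\pi$, and the average of the $g_t$ is within $\delta^2$ of $u$ in $\mathbb B$.

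Independence and Proposition 1 give $\mathbb P(\mathcal F_T)\ge e^{-cT-o(T)}$. The same bound then holds for $\mathcal F_T\cap\mathcal E_T$, and we work on this event.

The steps of a jump $M$ move $\hat x$ from $z$ to $Mz+O(\delta^2)$. Next, consider a phase together with its two inserted jumps, and let $z$ be the value of $\hat x$ before them. Since $W_tJ_\pi=J_\pi$ during the phase, we have $\hat x^t=J_\pi z+O(\delta)$ there. Since also $J_\pi W_t=J_\pi$, the state after the second jump is

$$J_\pi z-J_\pi\sum_t\alpha_t\hat g_t(J_\pi z)+O(\delta^2).$$

Here $\alpha_t=(ah/m)(1+O(\delta))$ and $ah/m\le2ae^S/T$. The state therefore differs from $J_\pi z-ahJ_\pi u(J_\pi z)$ by at most

$$O(\delta^2)+\frac{2ae^S}T\sum_t(G_t-D)_+,$$

where the sum runs over the phase. The phase map itself sends $z$ to $J_\pi z-ahJ_\pi u(J_\pi z)+O(\delta^2)$.

Adding the errors by non-expansiveness gives $\|\hat x^T-y\|\le O(\delta)+2\eta$. For small $\delta$, we conclude that $\mathbb P(\|x^T-y\|\le5\eta)\ge e^{-cT-o(T)}$. By (5), this is the lower bound on open sets.

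Lemma 5 and Proposition 2 now give the LDP and goodness of $\mathcal I$. The empty plan shows that $\mathcal I(0)=0$. Lemma 4 and inequality (12) below, whose proofs use only Definition 1 and Appendices B and C, show that the endpoint of a plan tends to $0$ with its cost. Hence $\mathcal I$ has no other zero. ∎

## E Proofs for Linear Speed-up

*Proof of Lemma 4.* Let $O$ be the set of times at which $\pi_\tau\ne\pi_\circ$ or $\|u_\tau-\nabla F\|_{\mathbb B}>1$. Define a centralized plan by $u_\tau'=\nabla F$ on $O$ and $u_\tau'=u_\tau$ elsewhere. Its cost $c'$ satisfies

$$c-c'=\int_Oe^\tau\big(\omega(\pi_\tau)+\Lambda^*(u_\tau)\big)d\tau.$$

Let $y_\tau$ and $y_\tau'$ be the two paths. Strong monotonicity gives $\|y'_\tau\|\le(\|\nabla F(0)\|+1)/\mu$. Jumps and projections fix $y_\tau'$, so they do not increase $\|y_\tau-y_\tau'\|$. During a phase, for almost every $\tau$,

$$\tfrac d{d\tau}\|y_\tau-y_\tau'\|\le-a\mu\|y_\tau-y_\tau'\|+a\big\|J_{\pi_\tau}u_\tau(y_\tau')-Ju_\tau'(y_\tau')\big\|.$$

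The last term vanishes outside $O$. On $O$, it is at most a constant times $1+\|u_\tau-\nabla F\|_{\mathbb B}$. This is in turn at most a constant times $\omega(\pi_\tau)+\Lambda^*(u_\tau)$, by (6) with $s=1/2$ and by Lemma 1. Multiply by $e^\tau$, use $a\mu\ge1$ and integrate. ∎

For a field $u$, let $\bar u(\theta)$ be the average of the $n$ components of $u(\mathbf 1\otimes\theta)$. If $u\in\mathcal K$, then $\bar u$ is $L$-Lipschitz and $\mu$-strongly monotone. Also, $\|\bar u(0)\|\le\|u-\nabla F\|_{\mathbb B}$. The path $\mathbf 1\otimes\theta_\tau$ of a centralized plan satisfies $\dot\theta_\tau=-a\bar u_\tau(\theta_\tau)$. If its cost is $c$, then $a\mu\ge1$ and (6) give

$$e^\tau\|\theta_\tau\|\le a\int_{-S}^0e^r\|\bar u_r(0)\|\,dr\le a\inf_{s>0}(s+C_sc).\tag{12}$$

The right-hand side tends to zero with $c$.

*Proof of Theorem 2.* Centralized plans are plans, so $\mathcal I_i\le\mathcal I_{\rm cen}$. For the other inequality, we show that the endpoint of a cheap centralized plan can be moved at an arbitrarily small cost per unit distance.

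*Step 1: cheap fields.* The vector $Z=\bar g_1(0)$ has mean zero and non-singular covariance. Truncating $Z$, centering it and applying a linear map gives a bounded random vector $\varphi$ with $\mathbb E\varphi=0$ and $\mathbb E[Z\varphi^\top]=I_d$.

For small $\lambda\in\mathbb R^d$, the variable $p_\lambda=1+\langle\lambda,\varphi\rangle$ is a positive probability density. Let $w_\lambda=\mathbb E[p_\lambda g_1]$. Then $\bar w_\lambda(0)=\lambda$. By Jensen's inequality, for some constant $C_1$,

$$\Lambda^*(w_\lambda)\le\mathbb E[p_\lambda\log p_\lambda]\le\mathbb E\langle\lambda,\varphi\rangle^2\le C_1\|\lambda\|^2.$$

Fix $\rho>0$ so that this holds for $\|\lambda\|\le\rho$ and so that $2C_1\rho/a\le1/C_0$.

*Step 2: moving the endpoint.* Put $h=1/(5aL)$. By prepending a free phase, we may assume that every plan has duration at least $h$. By (12), there is $0<c_0\le\rho/(10LC_0)$ such that every centralized plan of cost at most $c_0$ satisfies

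$$\int_{-h}^0\big(2L\|\theta_\tau\|+\|\bar u_\tau(0)\|\big)d\tau\le h\rho/4.$$

Take such a plan and a vector $\Delta$ with $0<\|\Delta\|\le C_0c_0$. Set $\nu=2\|\Delta\|/(ah\rho)\le1$. On $[-h,0]$, replace $u_\tau$ by $u_\tau'=(1-\nu)u_\tau+\nu w_\lambda$, where $\|\lambda\|\le\rho$. By convexity, the cost grows by at most $h\nu C_1\rho^2\le\|\Delta\|/C_0$.

The resulting change $e_\tau$ of the path satisfies

$$\dot e_\tau=-a\big(\bar u_\tau'(\theta_\tau+e_\tau)-\bar u_\tau'(\theta_\tau)\big)-a\nu b_\tau,\qquad b_\tau=\bar w_\lambda(\theta_\tau)-\bar u_\tau(\theta_\tau).$$

The choice of $c_0$ gives $\int_{-h}^0\|b_\tau-\lambda\|d\tau\le h\rho/4$. Monotonicity then gives $\|e_\tau\|\le\frac54a\nu h\rho$. Integrating the equation, we obtain

$$\|e_0+a\nu h\lambda\|\le\tfrac14a\nu h\rho+aLh\cdot\tfrac54a\nu h\rho=\tfrac12a\nu h\rho.$$

Hence the continuous map $\lambda\mapsto\lambda+(e_0-\Delta)/(a\nu h)$ sends the ball of radius $\rho$ into itself. By Brouwer's theorem, $e_0=\Delta$ for some $\lambda$. The endpoint can therefore be moved by $\Delta$ at an extra cost of at most $\|\Delta\|/C_0$.

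*Step 3: conclusion.* Take any plan with endpoint $y$ and cost $c\le c_0$. Lemma 4 gives a centralized plan of cost $c'$ whose common model ends within $C_0(c-c')$ of $y_i$. Step 2 moves it to $y_i$, at total cost at most $c$. Thus $\mathcal I_{\rm cen}(y_i)\le c$. By (5) and lower semicontinuity, $\mathcal I_{\rm cen}(\theta)\le\mathcal I_i(\theta)$ whenever $\mathcal I_i(\theta)<c_0$.

Finally, Step 2 applied to a plan of cost zero gives $\mathcal I_{\rm cen}(\theta)\le\|\theta\|/C_0<c_0$ for small $\theta$. This implies the last two claims. ∎

## F Proof for Gradient Tracking

Let $H=\frac12(H_1+H_2)=\operatorname{diag}(\frac{\kappa+1}2,2)$. Call $r$ a *contact* if $W_r=J$. Equation (4) preserves the identity $Jy^t=Jg^t$. At a contact, we therefore have $y^r=Jg^r$ and $x^r=\mathbf 1\otimes\theta^r$ for some $\theta^r\in\mathbb R^2$. From then until the next contact,

$$y^t=g^t+(J-I)g^r.\tag{13}$$

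Subscripts on $\theta$ denote its two coordinates. Implicit constants may depend on $\kappa,a,t_0$. Put $Y_r=\max\{\|x^r\|,\|x^{r-1}\|/2\}$. We first describe the dynamics when outages are short.

**Lemma 6.** *Let $r_0\le T$ be a contact. Suppose that every contact in $[r_0,T]$ is followed by another within $\sqrt{r_0}$ steps. As $r_0\to\infty$, uniformly in $T$,*

$$(r_0/T)^{2a}\big(|\theta_2^{r_0}|-o(Y_{r_0})\big)\le\|x^T\|\le O\big((r_0/T)^{2a}Y_{r_0}\big).$$

*Proof.* For consecutive contacts $r<r'$ with $r\in[r_0,T]$, put $s_r=\sum_{r<t\le r'}\alpha_t\le a\sqrt{r_0}/r$. Then

$$\sum_rs_r^2=O\Big(\sqrt{r_0}\sum_{t>r_0}t^{-2}\Big)=o(1).$$

By (13) and $\|g^t\|\le\kappa\|x^{t-1}\|$, we have $x^t=x^r+O(s_rY_r)$ for $r\le t\le r'$. The network average moves along the average gradient, so

$$\theta^{r'}=(I-s_rH)\theta^r+O(s_r^2Y_r),\qquad Y_{r'}\le\big(1-2s_r+O(s_r^2)\big)Y_r.$$

Let $p_r$ be the product of the factors $1-2s_{r''}$ over the contacts $r''\in[r_0,r)$. The second relation gives $Y_r=O(p_rY_{r_0})$. The first then gives $\theta_2^r/p_r=\theta_2^{r_0}+o(Y_{r_0})$. At the last contact $r\le T$, we have $p_r=(1+o(1))(r_0/T)^{2a}$ and $x^T=x^r+o(Y_r)$. ∎

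*Proof of Theorem 3.*

*Upper bound.* By (13), and since $y^t=g^t$ before the first contact, we always have $\|y^t\|\le2\kappa\max_{s<t}\|x^s\|$. Hence $\|x^t\|=O(t^{2a\kappa})$ on every sample path.

Let $b=\lfloor T^{1/(4\kappa)}\rfloor$. Except with probability $2Tq^b$, every $b$ consecutive steps in $[2T]$ contain a contact. In that case, apply Lemma 6 at the first contact $r_0\ge T^{1/(2\kappa)}$. It gives

$$\|x^T\|=O\big(T^{a(\kappa+1)/\kappa-2a}\big)\to0.$$

For large $T$, we have $2Tq^b\le\exp(-T^{1/(5\kappa)})$, which proves the upper bound.

*Lower bound, Step 1: one outage.* A *cycle* is a run of steps with matrices $J,I,\dots,I,J$. Its length is the least length, at least two, for which its step-sizes sum to at least $s=16/\kappa$.

Suppose that both agents hold $\theta$ before a cycle. By (13), they follow

$$x_i^t-\theta=(I-\alpha_tH_i)(x_i^{t-1}-\theta)-\alpha_tH\theta,$$

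and the last step averages the results. The cycle therefore multiplies $\theta$ by

$$I-\frac12\sum_{i=1}^2H_i^{-1}\Big(I-\prod_t(I-\alpha_tH_i)\Big)H.$$

As the starting time of the cycle grows, this matrix converges to

$$M=I-\frac12\sum_{i=1}^2\Big(\int_0^se^{-rH_i}dr\Big)H.$$

We need two properties of $M$. First, substitute $r=v/\kappa$ and let $\kappa\to\infty$. Since $H_1/\kappa\to0$ and $H_2/\kappa\to\operatorname{diag}(1,0)$,

$$M\to\operatorname{diag}\big(-\tfrac{13}4+\tfrac14e^{-16},\,1\big).$$

Choose $\kappa_0>70$ so that $M$ is entrywise within $0.1$ of $\operatorname{diag}(-13/4,1)$ for all $\kappa\ge\kappa_0$.

Second, $M_{21}>0$. Indeed, a symmetric $2\times2$ matrix $N$ with eigenvalues $\lambda_-<\lambda_+$ satisfies

$$(e^{-rN})_{21}=-N_{21}\,r\int_0^1e^{-r((1-v)\lambda_-+v\lambda_+)}dv.$$

The eigenvalues of $H_1$ are $1$ and $3$, while those of $H_2$ satisfy $\lambda_-\ge1$ and $\lambda_+>3$. Thus $(e^{-rH_1}+e^{-rH_2})_{21}<0$ for $r>0$, which gives $M_{21}>0$.

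*Step 2: repeated outages.* Fix a time after which every cycle matrix is entrywise within $0.2$ of $\operatorname{diag}(-13/4,1)$ and has $(2,1)$ entry at least $M_{21}/2$. Prescribe contacts at all steps up to that time. The common model is then a non-zero multiple of $(1,0)^\top$, because $H$ is diagonal and $\alpha_t\|H\|<1$. From then on, prescribe consecutive cycles.

If $|\theta_2|\le|\theta_1|$, the image $\theta'$ of $\theta$ under a cycle satisfies

$$2|\theta_1|\le|\theta_1'|\le4|\theta_1|,\qquad|\theta_2'|\le|\theta_1'|,\qquad\tfrac12M_{21}|\theta_1|\le|\theta_2'|+1.2|\theta_2|.$$

So the first coordinate at least doubles in every cycle. Moreover, among two successive states, at least one has a second coordinate that is a constant fraction of its norm.

Let $k=\lceil3a\log_2T\rceil$. Stop after cycle $k$ or $k+1$, whichever ends in such a state, and let $r_0$ be that deterministic time. The states within a cycle are bounded by a constant times its initial state. Hence, for some constant $c_1>0$,

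$$|\theta_2^{r_0}|\ge c_1T^{3a},\qquad|\theta_2^{r_0}|\ge c_1Y_{r_0}.$$

Summing the step-sizes gives $a\log r_0=(s+o(1))k$. Thus

$$r_0=T^{48/(\kappa\log2)+o(1)},\qquad\text{where }48/\log2<70.$$

*Step 3: the remaining steps.* The prescribed matrices occur with probability at least $\min\{q,1-q\}^{r_0}$. For large $T$, this exceeds $2\exp(-T^{70/\kappa})$. Given these matrices, the condition of Lemma 6 holds with probability at least $1-Tq^{\lfloor\sqrt{r_0}\rfloor}\ge1/2$. When it holds,

$$\|x^T\|\ge\tfrac12c_1T^{3a}\,T^{-2a}\ge\epsilon$$

for large $T$. This proves the lower bound. ∎
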